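# A Square-Root Law for Adaptive Compressive Classification of Zero-Mean Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many linear measurements of a single signal are needed to classify it with a fixed small error probability at low noise. The source is an equiprobable mixture of $L$ zero-mean Gaussian classes, isotropic on independent, uniformly distributed $r$-dimensional subspaces of $\mathbb R^N$, with $r\le N/2$. With $f(u)=\min\{r,\sqrt{ru}\}$, the answer is $f(\log L)$ for random measurements, $\min\{1+rL/N,\,f(\log L)\}$ for designed measurements, and $1+f(\log(1+L/N))$ for adaptive measurements. The constants depend only on the target error. Adaptivity can therefore reduce the optimal designed count to its square root. The upper bounds extend beyond random subspaces. At a given noise level, $O(\sqrt L)$ adaptive measurements classify any $L$ zero-mean Gaussian classes whose normalized signal-plus-noise covariances are separated in trace norm and have effective rank at least a constant times $\sqrt L\log L$. For some such classes this order is optimal and every non-adaptive design needs $\Omega(L)$ measurements.

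## I. Introduction

Compressive classification infers the class of a high-dimensional signal from a few linear measurements. Reboredo, Renna, Calderbank and Rodrigues [1] analyzed it for low-rank Gaussian mixtures, and suggested that compression suits classification better than it suits reconstruction. Their criterion, however, asks that the error vanish with the noise. For distinct classes of rank $r$ and random measurements, their error bound vanishes with $r+1$ measurements and has a floor with $r$ or fewer. Since $r+1$ measurements also suffice for reconstruction, this criterion shows no advantage. The same authors later showed that $\min\{L-1,r+1\}$ designed measurements remove the floor for $L$ generic classes [2]. Related guarantees for subspace classification and detection also use at least as many measurements as the subspace dimension [3]–[5].

Two questions remain. The first is how many measurements make the floor small. The second is how much is gained by choosing each measurement in light of the earlier ones. Sequential sensing algorithms for Gaussian mixtures appear in [6]–[8], but we know of no matching upper and lower bounds for multiple-class classification.

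Our main contribution answers both questions, up to constants, for zero-mean classes that are isotropic on random subspaces of dimension $r\le N/2$. It covers random, designed and adaptive measurements and any number of classes. For example, when $N=2r$ and $L\le\sqrt r$, the three optimal counts have orders
$$\sqrt{r\log L},\qquad L,\qquad \sqrt L,$$
whereas reconstruction needs order $r$. We also prove square-root upper bounds for deterministic dictionaries, under separation and rank conditions.

The adaptive gain has a simple mechanism. A batch of $t$ random measurements gives a very noisy copy $w$ of the signal $x$. One further measurement along $Hw$ then estimates the quadratic form $x^THx$, with noise of order $t^{-1/2}$. About $L/t$ such measurements can test all classes at once, and $t+L/t$ is smallest at $t=\sqrt L$. The designed and adaptive lower bounds rest on a count, uniform over all measurement matrices, of the classes that one matrix can tell apart from white noise.

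Several ingredients have precedents. The $\sqrt r$ scale for random measurements, which is our baseline, has counterparts in Raz's vector-in-subspace protocol [9] and in the estimation of quadratic functionals [10]. Rounds that shrink a candidate list, and identification through a ratio of two measurements, are used in adaptive sparse recovery [11]. Our coordinate estimate is a Gaussian version of that in [12], and pairwise tests between candidate distributions are classical [13]. Comparing an adaptive procedure with a reference law is a standard route to lower bounds; see [14].

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm, and $\langle B,K\rangle=\operatorname{tr}(B^TK)$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on the target error $\varepsilon$ and, where one appears, the separation $\delta$. Proofs are in the Appendices.

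## II. The Compressive Classification Problem

The class $C$ is uniform on $\{1,\dots,L\}$, with $L\ge2$. Given $C=i$, the signal is $x\sim\mathcal N(0,\Sigma_i)$ in $\mathbb R^N$. The classifier knows the *dictionary* $(\Sigma_1,\dots,\Sigma_L)$. It observes one realization of $x$ through
$$y_s=\phi_s^Tx+n_s,\qquad s=1,\dots,M,\tag{1}$$
where $\|\phi_s\|=1$ and the $n_s\sim\mathcal N(0,\sigma^2)$ are independent. We distinguish three kinds of strategy, all of which may be randomized:

- *random* measurements are chosen independently of the dictionary and of the outcomes;
- *designed* measurements may depend on the dictionary;
- *adaptive* measurements may also depend on the earlier outcomes.

The *error floor* of a strategy is the upper limit of its misclassification probability as $\sigma\to0$. If the dictionary is random, the probability includes its draw. Fix $\varepsilon\in(0,1/4]$. We write $M_{\rm ran}$, $M_{\rm des}$ and $M_{\rm ad}$ for the least $M$ with which a strategy of each kind has floor at most $\varepsilon$, and set
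$$f(u)=\min\{r,\sqrt{ru}\}.$$

In a *subspace dictionary*, $\Sigma_i=P_i$ is the orthogonal projector onto an $r$-dimensional subspace $V_i$. Reconstruction then has mean squared error at least $r-M$, against a signal energy of $r$. This holds even for exact adaptive measurements with the class revealed, because $x$ remains standard Gaussian in at least $r-M$ directions.

## III. The Case of Random Dictionaries

The first theorem gives the optimal order for each kind of strategy.

**Theorem 1.** *Consider model (1) with a subspace dictionary in which $V_1,\dots,V_L$ are independent and uniformly distributed, and $1\le r\le N/2$. Then, uniformly in $r$, $N$ and $L$,*
$$M_{\rm ran}\asymp f(\log L),\tag{2}$$
$$M_{\rm des}\asymp\min\{1+rL/N,\ f(\log L)\},\tag{3}$$
$$M_{\rm ad}\asymp1+f\big(\log(1+L/N)\big).\tag{4}$$
*The lower bounds hold at every noise level. Moreover, for some $c=c(\varepsilon)>0$, the probability of correct classification is at most $\varepsilon$ for:*

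- *every designed strategy with $1\le M\le c\min\{rL/N,\,f(\log L)\}$;*
- *every adaptive strategy with $1\le M\le c\,f(\log(1+L/N))$.*

The theorem has the following consequences.

- If $\log L\ll r$, the floor is already small at $M\asymp\sqrt{r\log L}$. Classification is then reliable while reconstruction recovers only a vanishing fraction of the signal energy.
- Design improves on random measurement by more than a constant exactly when $1+rL/N\ll f(\log L)$.
- If $L\le N$, then $M_{\rm ad}\asymp\sqrt{1+rL/N}$. If also $1+rL/N\le f(\log L)$, then $M_{\rm ad}\asymp\sqrt{M_{\rm des}}$.
- If $L\ge N^2$, all three counts have the same order.

## IV. The Case of Arbitrary Dictionaries

### A. Subspace Classes

For a fixed subspace dictionary, the role of $1+rL/N$ is played by the total overlap
$$\Lambda=\frac1{rL}\sum_{i,j=1}^L\operatorname{tr}(P_iP_j)\in[1,L].$$

**Theorem 2.** *Consider model (1) with any subspace dictionary such that $\operatorname{tr}(P_iP_j)\le(1-\delta)r$ for all $i\ne j$, where $\delta\in(0,1]$. Then $M_{\rm ran}=O(f(\log L))$ and*
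$$M_{\rm ad}=O\Big(\sqrt{r\log(1+\Lambda/r)}+\log L\Big).$$
*In particular, $M_{\rm ad}=O(\sqrt\Lambda+\log L)=O(\sqrt L)$ for all $r$ and $N$.*

Up to normalization, $\Lambda$ is the fusion frame potential [15]. Reference [1] proposed the diversity order and the measurement gain as objectives for dictionary design. Theorem 2 supplies a quadratic objective that bounds the adaptive measurement count.

### B. General Zero-Mean Classes

The $\sqrt L$ bound needs neither low rank nor vanishing noise.

**Theorem 3.** *For every $\varepsilon$ and every $\delta>0$ there is a constant $A_0$ with the following property. Consider model (1) at any noise level $\sigma\ge0$, and let*
$$\rho_i=\frac{\Sigma_i+\sigma^2I}{\operatorname{tr}(\Sigma_i+\sigma^2I)}.$$
*Suppose that $\|\rho_i-\rho_j\|_1\ge\delta$ for all $i\neq j$, and that every effective rank $1/\|\rho_i\|$ is at least $A_0\sqrt L\log L$. Then an adaptive strategy with $O(\sqrt L)$ measurements has misclassification probability at most $\varepsilon$.*

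The order $\sqrt L$ cannot be improved in general, and it cannot be reached without adaptivity.

**Corollary 4.** *For every sufficiently large $L$ there is a subspace dictionary that satisfies the hypothesis of Theorem 2 with $\delta=1/4$, and those of Theorem 3 with $\delta=1/6$ for all $\sigma\le1$, and has the following property. At every noise level $\sigma\le1$, the least number of adaptive measurements attaining error $\varepsilon$ is of order $\sqrt L$, while every designed strategy needs $\Omega(L)$.*

## V. Conclusion

For zero-mean classes on random subspaces of dimension $r\le N/2$, we have found the optimal order of the number of random, designed and adaptive measurements at a fixed error floor. The counts can lie far below the rank, which supports the suggestion in [1] that compression favors classification. Adaptivity can give a further quadratic saving, and such a saving also occurs at a fixed noise level. We have not determined the leading constants or the optimal dependence on $\varepsilon$ and $\delta$, and we do not treat nonzero means.

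## Appendix A: Upper Bounds

For $g\sim\mathcal N(0,I)$ and any square matrix $B$ with $\|B\|\le1/4$,
$$\mathbb E\,e^{g^TBg-\operatorname{tr}B}\le e^{2\|B\|_F^2}.\tag{5}$$
To see this, symmetrize and diagonalize $B$, and use $-\frac12\log(1-2b)-b\le2b^2$ for $|b|\le1/4$. By Chernoff's bound, (5) gives, for either sign,
$$\mathbb P\big(\pm(\chi^2_k-k)\ge s\big)\le e^{-s^2/(8(k+s))}.\tag{6}$$

It suffices to bound each error probability by a fixed multiple of $\varepsilon$. The letter $A$ denotes a sufficiently large constant depending on $\varepsilon$ and $\delta$.

We describe strategies for exact measurements along vectors of any length. For Theorems 1 and 2 this bounds the floor. Indeed, at almost every realization with a correct decision, the measurement vectors depend continuously on the earlier outcomes and all deciding comparisons are strict. After normalizing the vectors and writing $n_s=\sigma\xi_s$, the decision therefore stays correct for all small $\sigma$, and Fatou's lemma applies.

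### 1) A noisy copy of the signal

Fix $x\ne0$ and put $\hat x=x/\|x\|$. Measure $y_s=g_s^Tx$ along independent standard Gaussian vectors $g_1,\dots,g_t$, and form $w=\|y\|^{-1}\sum_sy_sg_s$. Splitting each $g_s$ along and across $\hat x$ gives
$$w=\chi\hat x+g^\perp,\qquad\|y\|=\chi\|x\|,\tag{7}$$
where $\chi^2\sim\chi^2_t$ and $g^\perp\sim\mathcal N(0,I-\hat x\hat x^T)$ are independent.

For a subspace dictionary write $p_j=\|P_j\hat x\|^2$ and $p=(p_1,\dots,p_L)$.

**Lemma 1 (screening).** *Let $x\in V_C$ satisfy $p_j\le1-\delta$ for all $j\ne C$, and let $u\ge\log2$. Then $O(\sqrt{ru}+u)$ random measurements produce a list that omits $C$ with probability at most $\varepsilon e^{-u}$, and contains any given $j\ne C$ with probability at most $\varepsilon e^{-u}$.*

*Proof.* Take $t=\lceil A(\sqrt{ru}+u)\rceil$, and list $j$ when $\|P_jw\|^2\ge r+t-\delta t/2$. By (7), $\|P_Cw\|^2\sim\chi^2_{r+t-1}$. For $j\ne C$,
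$$\|P_jw\|^2=\|P_jg^\perp\|^2+2\chi\langle g^\perp,P_j\hat x\rangle+\chi^2p_j.$$
So $j$ is listed only if $\|P_jg^\perp\|^2\ge r+\delta t/6$, or $\chi^2\ge t+\delta t/6$, or the middle term is at least $\delta t/6$.

The first term is stochastically dominated by $\chi^2_r$. Given $\chi$, the middle term is a centered Gaussian with variance at most $4\chi^2$. By (6), once $\delta t\ge4$, both probabilities in the lemma are at most $3\exp(-c_1\delta^2t^2/(r+t))$ for an absolute $c_1>0$. Finally, $t^2/(r+t)\ge Au/2$. ∎

### 2) Testing many classes at once

A *round of size $m$* with symmetric matrices $H_1,\dots,H_n$ proceeds as follows. Form a fresh $w$ with $t=m+2$, and define
$$z_a=\frac{\langle H_aw,x\rangle}{\|y\|}=\hat x^TH_a\hat x+\frac{\langle g^\perp,H_a\hat x\rangle}{\chi}.$$
Since $\mathbb E\chi^{-2}=1/m$,
$$\mathbb Ez_a=\hat x^TH_a\hat x,\qquad\operatorname{Var}z_a\le\|H_a\hat x\|^2/m.\tag{8}$$
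Any linear combination of the $z_a$ costs one measurement. Draw an $m\times n$ standard Gaussian matrix $\Gamma$, with columns $\gamma_a$, and measure $\Gamma z$. The round costs $2m+2$ measurements.

For a known vector $\mu\in\mathbb R^n$, put $v=z-\mu$, so that $\Gamma v$ is known. Say that $(\mu,a)$ *passes* if
$$\|\Gamma v\|^2\le m^2\delta^2/1024\quad\text{and}\quad|\langle\gamma_a,\Gamma v\rangle|\le m\delta/4.$$

**Lemma 2.** *Let $m\ge128$ and condition on $z$.*

- *If $|v_a|\ge\delta/2$, then $(\mu,a)$ passes with probability at most $1/16$.*
- *If $|v_a|\le\delta/8$, then it fails with probability at most $1152\|v\|^2/(m\delta^2)$.*

*Proof.* We have $\|\Gamma v\|^2\sim\|v\|^2\chi^2_m$. Also, $X=\langle\gamma_a,\Gamma v\rangle/m$ has mean $v_a$ and variance $(\|v\|^2+v_a^2)/m\le2\|v\|^2/m$.

Suppose $|v_a|\ge\delta/2$. If $\|v\|^2\ge m\delta^2/512$, passing requires $\chi^2_m\le m/2$, which has probability at most $8/m\le1/16$. Otherwise $\operatorname{Var}X\le\delta^2/256$. Passing then requires $|X-v_a|\ge\delta/4$, which has probability at most $1/16$.

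Suppose $|v_a|\le\delta/8$. By Markov's inequality, the first condition fails with probability at most $1024\|v\|^2/(m\delta^2)$. By Chebyshev's, the second fails with probability at most $128\|v\|^2/(m\delta^2)$. ∎

**Lemma 3 (list reduction).** *Fix a subspace dictionary, a number $\Lambda_*\ge1$, an integer $R\ge0$, and vectors $\mu^1,\dots,\mu^L\in\mathbb R^L$ with $\mu^i_i=1$. Put $\Lambda_0=\min\{\Lambda_*,r\}$ and $u=\log(1+\Lambda_*/r)$. There is an adaptive strategy with $O(\sqrt{ru}+u+R)$ measurements and the following property. Whenever $x\in V_C$ satisfies*
$$\max_{j\ne C}p_j\le1-\delta,\qquad\sum_{j\ne C}p_j\le\Lambda_*,\qquad\|p-\mu^C\|^2\le\Lambda_*/r,\tag{9}$$
*it outputs a list that omits $C$ with probability at most $2\varepsilon$, and contains any given $j\ne C$ with probability at most $8^{-R}\Lambda_0/\Lambda_*$.*

*Proof.* If $\Lambda_*\le r$, start from the list of all classes. Otherwise start from the list given by Lemma 1. In both cases each wrong class is present with probability at most $\Lambda_0/\Lambda_*$.

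For $k=0,\dots,R-1$, run a round of size
$$m_k=\big\lceil A(1+2^{-k}\sqrt{\Lambda_0})\big\rceil$$
with the matrices $H_j=P_j$, for $j$ in the current list. Keep $i$ if $(\mu^i,i)$ passes, where $\mu^i$ is restricted to the list. Since $\Lambda_0\log2\le ru$, the total cost is as claimed.

Let $i\ne C$. By (8) and (9), $z_i\le1-\delta/2$ except with probability $4/(\delta^2m_k)\le1/16$. By Lemma 2, class $i$ survives each round with conditional probability at most $1/8$.

For the true class, $z_C=1=\mu^C_C$ exactly. In round $k$, the vector $v=z-\mu^C$ therefore satisfies
$$\mathbb E\|v\|^2\le8^{-k}\frac{\Lambda_0}{\Lambda_*}\sum_{j\ne C}\Big((p_j-\mu^C_j)^2+\frac{p_j}{m_k}\Big)\le8^{-k}\Lambda_0\Big(\frac1r+\frac1{m_k}\Big).$$
We have $\Lambda_0/(rm_k)\le2^k/A$ and $\Lambda_0/m_k^2\le4^k/A^2$. By Lemma 2, $C$ is removed in round $k$ with probability at most $2304\cdot2^{-k}/(A\delta^2)$. These probabilities sum to at most $\varepsilon$. ∎

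### 3) Two exact strategies

*Rank test.* If the $V_i$ are distinct, $r+1$ Gaussian measurements give zero error, as in [1]. Indeed, for $j\ne C$, almost surely $x\notin V_j$ and the measurement matrix $\Phi$ is injective on $V_j+\mathbb Rx$. Thus $C$ is the only class with $\Phi x\in\Phi V_C$, and we choose the nearest image subspace.

*Ratio test.* Let $G$ be a set of classes whose subspaces are linearly independent. Choose unit vectors $e_i\in V_i$, and solve $P_i\phi=e_i$ and $P_i\phi'=i\,e_i$ for all $i\in G$. Measure along $\phi$ and $\phi'$. If $C\in G$, then
$$\langle\phi'-i\phi,x\rangle=(C-i)\langle e_C,x\rangle,$$
which almost surely vanishes only for $i=C$. We choose the $i\in G$ that minimizes its absolute value.

### 4) Upper bounds in Theorem 1

Given $(C,x)$, each $p_j$ with $j\ne C$ has the law of $\chi^2_r/(\chi^2_r+\chi^2_{N-r})$, with independent chi-squares. Its mean is $r/N$ and its variance is at most $2r/N^2$. Moreover,
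$$\mathbb P(p_j>3/4)\le\mathbb E\,e^{(\chi^2_r-3\chi^2_{N-r})/6}=(3/2)^{r/2}\,2^{-(N-r)/2}\le e^{-N/14}.\tag{10}$$
Almost surely, any $\lfloor N/r\rfloor$ or fewer of the subspaces are linearly independent.

*Random measurements.* If $r\le A\log L$, the rank test costs $O(f(\log L))$. Otherwise $Le^{-N/14}\le\varepsilon$. By (10), Lemma 1 then applies with $\delta=1/4$ and $u=\log L$, and it isolates $C$ at cost $O(\sqrt{r\log L})=O(f(\log L))$.

*Designed measurements.* Let $n=\lfloor N/r\rfloor\ge2$. Cover the classes by $\lceil L/n\rceil$ fixed sets of size $\min\{n,L\}$, and apply the ratio test to each. The vectors $\phi'-i\phi$ are nonzero, because each set has at least two members.

If $C\notin G$, then $x$ is independent of the vectors for $G$ and has a rotation-invariant law. So no statistic for $G$ vanishes, almost surely. Minimizing over all the sets gives zero error with at most $2+4rL/N$ measurements. Together with the random strategy, this gives the upper bound in (3).

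*Adaptive measurements.* Put $u_0=\log(1+L/N)$. If $r\le A(1+u_0)$, the rank test costs $O(1+f(u_0))$. Otherwise $N\ge2A$ and $u_0\le N/(2A)$, so
$$Le^{-N/14}\le Ne^{u_0-N/14}\le\varepsilon.$$
Apply Lemma 3 with
$$\delta=\tfrac14,\qquad\mu^i_j=\tfrac rN\ \ (j\ne i),\qquad\Lambda_*=\tfrac2\varepsilon\big(1+\tfrac{rL}N\big),\qquad R=\lceil\log_8\Lambda_0\rceil.$$
By (10) and Markov's inequality, (9) fails with probability at most $2\varepsilon$. Since $u\le(2/\varepsilon)(1/r+u_0)$, $u_0\le r$ and $R=O(\sqrt{\Lambda_0})$, the cost is $O(1+\sqrt{ru_0})$.

Under (9), the expected number of wrong survivors is at most $L/\Lambda_*\le\varepsilon N/(2r)$. Except with probability $\varepsilon$, the list therefore has at most $1+N/(2r)\le N/r$ members. One ratio test finishes the classification. ∎

### 5) Proof of Theorem 2

If $r\le A\log L$, the rank test gives both bounds. Assume otherwise.

Given $C=i$, identify $x$ with $h\sim\mathcal N(0,I_r)$. Then $p_j=h^TBh/\|h\|^2$, where $0\preceq B\preceq I$ and $\operatorname{tr}B=\operatorname{tr}(P_iP_j)$. Hence $p_j$ has mean $\mu^i_j:=\operatorname{tr}(P_iP_j)/r$, and its variance is at most $2\operatorname{tr}(B^2)/(r(r+2))\le2\mu^i_j/r$. With $\Lambda_*=2\Lambda/\varepsilon$, Markov's inequality shows that the last two conditions of (9) fail with probability at most $2\varepsilon$.

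For $j\ne i$, the inequality $1+a\ge2^a$ on $[0,1]$ gives
$$\mathbb E\,e^{-h^T(I-B)h/2}=\det(2I-B)^{-1/2}\le2^{-\delta r/2}.$$
Thus $h^T(I-B)h\le\delta r/2$ has probability at most $e^{-\delta r/11}$. By (6), $\|h\|^2\ge2r$ has probability at most $e^{-r/16}$. It follows that $\max_{j\ne C}p_j\le1-\delta/4$, except with probability $Le^{-\delta r/11}+e^{-r/16}\le\varepsilon$.

Now use the lemmas with $\delta/4$ in place of $\delta$. Lemma 1 with $u=\log L$ gives the bound on $M_{\rm ran}$. Lemma 3 with $R=\lceil\log_8(L/\varepsilon)\rceil$ gives the bound on $M_{\rm ad}$, because there $u\le(2/\varepsilon)\log(1+\Lambda/r)=O(\log L)$. ∎

### 6) Proof of Theorem 3

*Removing the noise.* Take noisy measurements along adaptively chosen orthonormal vectors. They have the same law as exact measurements of $x+\sigma g$, with $g\sim\mathcal N(0,I)$ independent of $x$. By Gram–Schmidt, any strategy for exact measurements can be run along orthonormal vectors. Our strategy is scale invariant, so we may assume exact measurements of $x\sim\mathcal N(0,\rho_C)$.

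*The tests.* For $i<j$ let $H_{ij}=\operatorname{sign}(\rho_i-\rho_j)$. Then $\|H_{ij}\|\le1$ and $\langle H_{ij},\rho_i-\rho_j\rangle\ge\delta$.

If $\|H\|\le1$, both the operator norm and the squared Frobenius norm of $\rho_C^{1/2}H\rho_C^{1/2}$ are at most $\|\rho_C\|$. So (5) gives, for $0<\alpha\le1$,
$$\mathbb P\big(|x^THx-\langle H,\rho_C\rangle|>\alpha\,\big|\,C\big)\le2e^{-\alpha^2/(8\|\rho_C\|)}.$$
Put $d=\delta L^{-1/4}/16$, and apply this with $\alpha=d/2$ to $I$ and to every $H_{ij}$. For large $A_0$, except with probability $\varepsilon$,
$$|\hat x^TH_{ij}\hat x-\langle H_{ij},\rho_C\rangle|\le d\quad\text{for all }i<j.\tag{11}$$
Fix $C$ and such an $x$.

*The strategy.* Start from the list of all classes. In round $k=0,1,\dots$, pair up the list, leaving at most one class unpaired. Let $H_a$ be the test matrix of pair $a$, and put $\mu^i=(\langle H_a,\rho_i\rangle)_a$. Run a round of size
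$$m_k=\big\lceil A(1+(3/4)^k\sqrt L)\big\rceil.$$
Keep a member $i$ of pair $a$ if $(\mu^i,a)$ passes, and keep any unpaired class.

*The list shrinks.* Let $n_k$ be the list size before round $k$, minus one, or zero if the list is empty. The number of pairs lies between $n_k/2$ and $n_k$. In each pair, at least one member has $|z_a-\mu^i_a|\ge\delta/2$. By Lemma 2 it is removed with probability at least $15/16$. Hence $\mathbb En_k\le(17/32)^kL$.

After $O(\log L)$ rounds, at most one class remains, except with probability $\varepsilon$. The total cost is $O(\sqrt L)$.

*The true class survives.* Suppose $C$ is in pair $a$. By (8) and (11), $|z_a-\mu^C_a|>\delta/8$ has probability at most $256/(\delta^2m_k)$. By Lemma 2, the probability that $C$ is removed in round $k$ is therefore at most
$$\frac{256\,\mathbb P(n_k\ge1)}{\delta^2m_k}+\frac{1152\,\mathbb En_k}{\delta^2m_k}\Big(d^2+\frac1{m_k}\Big).$$
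Now use
$$\mathbb P(n_k\ge1)\le\sqrt{\mathbb En_k},\qquad\frac{\mathbb En_k}{m_k^2}\le\frac{(17/18)^k}{A^2},\qquad\frac{d^2\,\mathbb En_k}{m_k}\le\frac{\delta^2(17/24)^k}{A}.$$
The sum over $k$ is at most $\varepsilon$ for large $A$. ∎

## Appendix B: Lower Bounds

A classifier with exact measurements can simulate the noise. After fixing its private randomness and applying Gram–Schmidt, we may assume that the strategy is deterministic, that $\sigma=0$, and that the matrix $\Phi$ with rows $\phi_s^T$ has orthonormal rows. Without measurements the error is at least $1/2$, so at least one is always needed.

Rescale the random dictionary to $\Sigma_i=(N/r)P_i$, and write
$$D_i=\Sigma_i-I,\qquad K_i=\Phi D_i\Phi^T.$$
Realize $V_i$ as the range of an $N\times r$ standard Gaussian matrix $U_i$. Rotation invariance gives
$$\mathbb E[U_iU_i^T/r\mid V_i]=\Sigma_i.\tag{12}$$
By Jensen's inequality and (5),
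$$\mathbb E\,e^{r\langle B,D_i\rangle}\le e^{2r\|B\|_F^2}\qquad\text{whenever }\|B\|\le1/4.\tag{13}$$

For a fixed dictionary, let $\mathbb P_i$ be the law of the outcomes under class $i$, and $\mathbb P_0$ their law when $x\sim\mathcal N(0,I)$. Under $\mathbb P_0$ the outcomes are independent standard Gaussians, even for an adaptive strategy. Let $\hat C$ denote the decision.

### 1) Random measurements

Suppose $1\le M\le r/4$. Let $\mathcal I$ be the mutual information between $C$ and $y$, given the dictionary and $\Phi$. It is at most the mean relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$. Since $\Phi$ is independent of the dictionary, $\mathbb E\operatorname{tr}K_1=0$, so this mean equals $-\frac12\mathbb E\log\det(\Phi\Sigma_1\Phi^T)$.

By (12) and convexity, replacing $\Sigma_1$ by $U_1U_1^T/r$ can only increase it. The determinant is then distributed as a product of variables $\chi^2_{r-j}/r$ for $0\le j<M$. Jensen's inequality and $\mathbb E(1/\chi^2_k)=1/(k-2)$ give
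$$\mathcal I\le\frac12\sum_{j=0}^{M-1}\log\frac r{r-j-2}\le\frac{2M^2}r.$$
By Fano's inequality, error at most $1/4$ requires
$$\mathcal I\ge\log L-h_2(1/4)-\tfrac14\log(L-1)\ge\tfrac16\log L,$$
where $h_2$ is the binary entropy in nats. Hence $M\ge\min\{r/4,\sqrt{r\log L/12}\}$, which proves the lower bound in (2). ∎

### 2) A uniform count of exceptional classes

We use a standard consequence of the volume bound for $\frac12$-nets. A symmetric convex body in $\mathbb R^k$ contains at most $5^k$ points whose convex hull contains the body scaled by $1/2$. Call such a set a *net*.

**Lemma 4.** *Let $\mathcal B$ be a finite set of $M\times M$ matrices with $\|B\|\le1/4$ and $\|B\|_F\le s$. Then*
$$\mathbb E\sup_\Phi\#\Big\{i:\max_{B\in\mathcal B}\langle B,K_i\rangle\ge16s^2\Big\}\le\frac{4MN+L|\mathcal B|e^{-rs^2}}{rs^2}.$$

*Proof.* Define the convex function $h(K)=(\max_{B\in\mathcal B}\langle B,K\rangle-3s^2)_+$. For $M\times N$ matrices $\Phi,\Psi$ of operator norm at most one, put
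$$F(\Phi,\Psi)=\sum_ih(\Phi D_i\Psi^T).$$
Applying (13) to $\Phi^TB\Psi$, and using independence over $i$, gives
$$\mathbb E\,e^{rF(\Phi,\Psi)}\le\big(1+|\mathcal B|e^{-rs^2}\big)^L.$$

Let $\mathcal S$ be a net of the operator-norm unit ball. Since $F$ is convex in each argument, $F(\Phi/2,\Phi/2)\le\max_{\mathcal S\times\mathcal S}F$ for every $\Phi$. By Jensen's inequality,
$$r\,\mathbb E\max_{\mathcal S\times\mathcal S}F\le2MN\log5+L|\mathcal B|e^{-rs^2}.$$
Each counted class contributes $h(K_i/4)\ge s^2$ to $F(\Phi/2,\Phi/2)$. ∎

Let $K^<$ be the strictly lower triangular part of $K$, and put $\nu(K)=\max\{\|K\|,\|K^<\|\}$. For a dictionary, define
$$q_\eta=\frac1L\sup_\Phi\#\{i:\nu(K_i)>\eta\}.$$
Let $\eta\le1/8$ and $s=\eta/64$. Take $\mathcal B$ to consist of the matrices $s\,uv^T$ and $s\,(uv^T)^<$, with $u,v$ in a net of the unit ball of $\mathbb R^M$. Then $|\mathcal B|\le2\cdot25^M\le e^{4M}$ and $\max_{\mathcal B}\langle B,K\rangle\ge s\,\nu(K)/4$. Lemma 4 yields
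$$\mathbb Eq_\eta\le\frac{4MN}{\theta L}+e^{-\theta/2},\qquad\text{provided }\theta:=\frac{r\eta^2}{4096}\ge8M.\tag{14}$$

### 3) Designed measurements

Let $\ell=\min\{r,\log L\}$. Extra measurements cannot hurt, so it suffices to treat
$$M=\big\lfloor c\min\{rL/N,\sqrt{r\ell}\}\big\rfloor\ge1$$
with $c$ small. Then $r\ge1/c$, $L\ge2/c$ and $\ell\ge1$.

Put $s^2=\ell/2048$. Call class $i$ *ordinary* if $\|K_i\|\le1/8$ and $\|K_i\|_F\le32s$. By (14), the fraction of classes violating the first condition, maximized over $\Phi$, has expectation $O(c)$.

For the second condition, let $\mathcal B$ be a net of the body $\{B:\|B\|\le1/4,\ \|B\|_F\le s\}$. Suppose $\|K\|\le1/8$ and $\|K\|_F>32s$. Then $sK/\|K\|_F$ lies in this body, so $\max_{\mathcal B}\langle B,K\rangle\ge16s^2$. For small $c$ we have $5^{M^2}e^{-rs^2}\le1$. By Lemma 4, the maximal fraction of such classes has expectation at most $(4cr+1)/(rs^2)=O(c)$.

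For an ordinary class, Gaussian integration gives
$$\mathbb E_0\Big(\frac{d\mathbb P_i}{d\mathbb P_0}\Big)^2=\det(I-K_i^2)^{-1/2}\le e^{\|K_i\|_F^2}\le\sqrt L.$$
By Cauchy–Schwarz, $\mathbb P_i(\hat C=i)\le L^{1/4}\,\mathbb P_0(\hat C=i)^{1/2}$. Since $\sum_i\mathbb P_0(\hat C=i)=1$, ordinary classes contribute at most $L^{-1/4}$ to the success probability.

The mean success probability is thus at most $O(c)+L^{-1/4}$, which is below $\varepsilon$ for small $c$. This proves the lower bound in (3) and the corresponding last claim of Theorem 1. ∎

### 4) Adaptive measurements

An adaptive strategy can steer $\Phi$ so that the true class becomes exceptional. We therefore stop each likelihood ratio just before this happens.

**Lemma 5.** *For every dictionary, every adaptive strategy and every $\eta\le1/8$,*
$$\frac1L\sum_i\mathbb P_i(\hat C=i)\le\Big[e^{21M\eta^2}\Big(\frac1L+q_\eta\Big)\Big]^{1/2}.$$

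*Proof.* Fix $i$. Let $K^{(t)}$ be the leading $t\times t$ block of $K_i$, and let $y^{(t)}=(y_1,\dots,y_t)^T$. Let $\tau$ be the largest $t\le M$ with $\nu(K^{(t)})\le\eta$, or zero if there is none. The quantity $\nu(K^{(t)})$ is nondecreasing in $t$ and is determined by $y^{(t-1)}$. Hence $\{\tau\ge t\}$ is determined by $y^{(t-1)}$, and $\tau$ is a stopping time.

*The likelihood ratio.* Given the past, each outcome has the same conditional law as if the realized rows had been fixed in advance. For $t\le\tau$, write $K=K^{(t)}$ and $y=y^{(t)}$. The likelihood ratio $J_t$ of $\mathbb P_i$ to $\mathbb P_0$ then satisfies
$$2\log J_t=y^T\big(I-(I+K)^{-1}\big)y-\log\det(I+K)\le y^TKy-\operatorname{tr}K+\|K\|_F^2.$$
Here we used $(I+K)^{-1}\succeq I-K$, and $\log(1+\kappa)\ge\kappa-\kappa^2$ for $|\kappa|\le1/2$. Consequently $J_\tau^2\le e^{2Z+M\eta^2}$, where
$$Z=\sum_{t\le\tau}\Big(a_ty_t+\frac{k_t}2(y_t^2-1)\Big),\qquad a_t=\sum_{t'<t}(K_i)_{tt'}\,y_{t'},\qquad k_t=(K_i)_{tt}.$$

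*Its second moment.* Both $a_t$ and $k_t$ are determined by $y^{(t-1)}$, and $|k_t|\le\eta$ for $t\le\tau$. For a standard Gaussian $g$ and $|k|\le1/8$,
$$\mathbb E\,e^{4ag+2k(g^2-1)}=(1-4k)^{-1/2}e^{-2k}e^{8a^2/(1-4k)}\le e^{8k^2+16a^2}.$$
Let $Q=\sum_{t\le\tau}a_t^2$. Successive conditioning gives $\mathbb E_0e^{4Z-16Q}\le e^{8M\eta^2}$.

The triangular part of $\nu$ controls $Q$:
$$Q=\big\|(K^{(\tau)})^<\,y^{(\tau)}\big\|^2\le\eta^2\|y^{(M)}\|^2.$$
Thus $\mathbb E_0e^{16Q}\le(1-32\eta^2)^{-M/2}\le e^{32M\eta^2}$. By Cauchy–Schwarz, $\mathbb E_0e^{2Z}\le e^{20M\eta^2}$, and so $\mathbb E_0J_\tau^2\le e^{21M\eta^2}$.

*Averaging over classes.* The event $\mathcal A_i=\{\tau<M\}\cup\{\tau=M,\ \hat C=i\}$ is determined at time $\tau$ and contains $\{\hat C=i\}$. Therefore
$$\mathbb P_i(\hat C=i)\le\mathbb E_0[J_\tau1_{\mathcal A_i}]\le\big[e^{21M\eta^2}\,\mathbb P_0(\mathcal A_i)\big]^{1/2}.$$
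Along every path, at most $Lq_\eta$ classes have $\tau<M$. Hence $\sum_i\mathbb P_0(\mathcal A_i)\le Lq_\eta+1$, and concavity of the square root completes the proof. ∎

We now choose the parameters. Let $\ell=\min\{r,\log(1+L/N)\}$. As before, it suffices to treat $M=\lfloor c\sqrt{r\ell}\rfloor\ge1$ with $c$ small. Then
$$c\ell/2\le M\le cr,\qquad N\ge2r\ge2/c,\qquad L\ge2/c^2.$$
Put $b=21\cdot4096$ and $\lambda=c(1+\ell)/16$, and define $\eta$ by $21M\eta^2=\lambda$. Since $\lambda\le M/4$, we have $\eta\le1/8$. The parameter in (14) is $\theta=\lambda r/(bM)$, which is at least $8M$ when $c\le1/(128b)$.

By Lemma 5, (14) and Jensen's inequality, the square of the mean success probability is at most
$$\frac{e^\lambda}L+\frac{4bM^2Ne^\lambda}{\lambda rL}+e^{\lambda-\theta/2}.$$
We bound the three terms using $e^\lambda\le2e^\ell\le2(1+L/N)$.

- The first is at most $2/L+2/N\le2c$.
- The second is at most $128bc\,\frac\ell{1+\ell}\big(1+\frac NL\big)\le128bc$, because $\ell\le L/N$.
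- For the third, $\lambda=\theta bM/r\le\theta/4$, and
$$\theta\ge\frac{(1+\ell)\sqrt{r/\ell}}{16b}\ge\frac{\sqrt r}{8b}\ge\frac1{8b\sqrt c}.$$
So it is at most $\exp(-1/(32b\sqrt c))$.

All three tend to zero with $c$, uniformly in $r$, $N$ and $L$. This proves the lower bound in (4) and completes the proof of Theorem 1. ∎

### 5) Proof of Corollary 4

Draw a random dictionary with $r=L^2$ and $N=2r$. Conditionally on $P_j$, inequality (13) with $B=P_j/16$ gives, for $i\ne j$,
$$\mathbb P\big(\operatorname{tr}(P_iP_j)>3r/4\big)\le e^{-3r^2/128}.$$
For large $L$, the dictionary therefore satisfies the hypothesis of Theorem 2 with $\delta=1/4$, with probability above $1/2$.

For these parameters, $\min\{rL/N,f(\log L)\}=L/2$ and $f(\log(1+L/N))\ge\sqrt L/2$. Parts 3 and 4 bound the success probability of every strategy by functions of the dictionary alone. For a small absolute $c$, these functions have mean at most $1/8$, for $cL$ designed and for $c\sqrt L$ adaptive measurements respectively. By Markov's inequality, each reaches $3/4$ with probability at most $1/6$. Hence some separated dictionary satisfies both lower bounds, at every noise level.

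For this dictionary $\|P_i-P_j\|\le1$, so $\|P_i-P_j\|_1\ge\|P_i-P_j\|_F^2\ge r/2$. With $\Sigma_i=P_i$ and $\sigma\le1$,
$$\|\rho_i-\rho_j\|_1\ge\frac1{2(1+2\sigma^2)}\ge\frac16,\qquad\frac1{\|\rho_i\|}=\frac{r(1+2\sigma^2)}{1+\sigma^2}\ge L^2.$$
For large $L$, Theorem 3 gives the matching adaptive upper bound. ∎
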